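# A short proof of the accelerated complexity of FISTA under quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aujol, Dossal and Rondepierre showed that, on convex composite functions with quadratic growth, FISTA with a friction parameter $\alpha$ of order $\log(1/\varepsilon)$ finds an $\varepsilon$-solution in $\mathcal O(\sqrt{L/\mu}\,\log(1/\varepsilon))$ iterations, provided that $\mu/L$ is small enough. The growth parameter $\mu$ need not be known. We give a short, self-contained proof of their theorem, with the same $\alpha$ and the same number of iterations. It holds for every $\mu\le L$ and does not require a unique minimizer. When $\alpha\ge3$, it also lowers their constant $8e^2$ to $e^2(1+2\sqrt{\mu/L})$.

**Key-words:** FISTA, quadratic growth, Lyapunov analysis, non-asymptotic bounds.

## 1 Introduction

Consider a sum $F=f+h$ of two convex functions on $\mathbb R^N$, where $\nabla f$ is $L$-Lipschitz. Suppose that $F$ attains its minimum $F^*$ on a set $X^*$ and that, for some $\mu>0$,

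$$\forall x\in\mathbb R^N,\qquad F(x)-F^*\ge\frac\mu2\,d(x,X^*)^2. \tag{1}$$

Write $\kappa=\mu/L$. Aujol, Dossal and Rondepierre [7, Theorem 3] proved that the variant of FISTA [8] introduced in [10, 11] reaches the accuracy $\varepsilon$ in $\mathcal O(\kappa^{-1/2}\log(1/\varepsilon))$ iterations when its friction parameter $\alpha$ is tuned to $\varepsilon$. Neither restarts nor an estimate of $\mu$ are needed.

Their proof expands the increment of a Lyapunov sequence into five squared norms, whose coefficients are rational in $n$ and $\alpha$. It then estimates the result for small $\kappa$ through four lemmas. It applies (1) with a fixed minimizer, so it needs $X^*$ to be a single point. The only other proof we know [6] removes this restriction by controlling further terms in the same expansion.

The contribution of this paper is a proof that avoids the expansion. It rests on two observations.

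- After a shift of the time index, one step of FISTA multiplies the vector in the Lyapunov energy by a scalar and adds an explicit multiple of $x_n-x_n^*$, where $x_n^*$ is the projection of $x_n$ on $X^*$.
- By (1), adding $s(x_n-x_n^*)$ to that vector multiplies the energy by at most $e^{|s|/\sqrt\kappa}$. The successive values of $s$ telescope.

Several ingredients come from earlier work. Energies with the weight $2\alpha/3$ appear in [11, 3]. We follow [7] in using the mechanical energy up to a time of order $\alpha/\sqrt\kappa$ and a Lyapunov energy afterwards, and in weighting Young's inequality by $\sqrt\kappa$. Centering the energy at $x_n^*$ is an idea of [5, 6]. Testing the descent inequality at a convex combination of $x_n$ and a minimizer is classical [10]. A related one-step estimate, for an adaptive method and with an additive error term, is [9, Lemma 2].

Section 2 states the complexity results, deduces them from finite time bounds and compares them with earlier ones. Section 3 shows the mechanism in continuous time. Section 4 proves the finite time bounds. The main theorem, Theorem 1, relies only on Subsections 2.1, 4.1 and 4.2.

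## 2 Number of iterations needed for an ε-solution

### 2.1 Setting and notation

The following assumptions hold throughout Sections 2 and 4. The function $f$ is convex and differentiable with an $L$-Lipschitz gradient, and $h$ is proper, convex and lower semicontinuous. The set $X^*$ is nonempty, and (1) holds with $\kappa=\mu/L\in(0,1]$. The starting point satisfies $0<M_0<\infty$, where $M_0=F(x_0)-F^*$.

Set $y^+=\operatorname{prox}_{h/L}\big(y-\frac1L\nabla f(y)\big)$. FISTA with parameter $\alpha>0$ is the iteration

$$x_{-1}=x_0,\qquad y_n=x_n+\frac n{n+\alpha}(x_n-x_{n-1}),\qquad x_{n+1}=y_n^+. \tag{2}$$

As in [7], a point $x$ is an *$\varepsilon$-solution* if the gradient mapping $g(x)=L(x-x^+)$ satisfies $\|g(x)\|\le\varepsilon$.

We use the standard descent inequality [8, Lemma 2.3]:

$$\forall y,z\in\mathbb R^N,\qquad \frac2L\big(F(y^+)-F(z)\big)\le\|y-z\|^2-\|y^+-z\|^2. \tag{3}$$

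It holds because the function $f(y)+\langle\nabla f(y),\cdot-y\rangle+\frac L2\|\cdot-y\|^2+h$ is $L$-strongly convex, is minimal at $y^+$, and lies between $F$ and $F+\frac L2\|\cdot-y\|^2$. Taking $y=z=x$ gives

$$\|g(x)\|^2\le2L\big(F(x)-F^*\big). \tag{4}$$

### 2.2 Earlier results on FISTA under quadratic growth

Su, Boyd and Candès [11] obtained $F(x_n)-F^*=\mathcal O(n^{-3})$ for strongly convex $f$ and $\alpha\ge9/2$. Attouch and Cabot [2] obtained $\mathcal O(n^{-2\alpha/3})$ under (1) when the minimizer is unique. These rates do not suffice for tuning $\alpha$, which requires knowing how the constants depend on $\alpha$ and $\kappa$.

That dependence is given by [7, Theorem 6]. For a unique minimizer, $\alpha>\frac{9+3\sqrt5}4$, $\kappa$ small enough and $n\ge3\alpha/\sqrt\kappa$,

$$F(x_n)-F^*\le\frac{25}{9e^2}M_0\left(\frac{e\sqrt2\,(4\alpha-3)(1+C_3\kappa^{1/4})}{3n\sqrt\kappa}\right)^{2\alpha/3}, \tag{5}$$

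where $C_3$ is an unspecified constant. For coercive $F$ with possibly several minimizers, $\alpha\ge3+3/\sqrt2$, $\kappa$ small enough and the same range of $n$, [6, Theorem 2] gives

$$F(x_n)-F^*\le\frac9{4e^2}M_0\left(\frac{8e\alpha}{3n\sqrt\kappa}\right)^{2\alpha/3}. \tag{6}$$

### 2.3 FISTA adapts to the growth parameter

**Theorem 1.** *Under the assumptions of Subsection 2.1, let $\varepsilon>0$ be such that*

$$\alpha:=3\log\left(\frac{5\sqrt{LM_0}}{e\,\varepsilon}\right)$$

*is positive, and run FISTA with this parameter. Then $x_n$ is an $\varepsilon$-solution for every*

$$n\ge\frac{8e^2}{\sqrt\kappa}\log\left(\frac{5\sqrt{LM_0}}{e\,\varepsilon}\right). \tag{7}$$

*If $\alpha\ge3$, the constant $8e^2$ in (7) can be replaced by $e^2(1+2\sqrt\kappa)$.*

This contains [7, Theorem 3], where FISTA is defined for $\alpha\ge3$ and $\kappa$ must lie below an unspecified threshold $\kappa_\varepsilon<1$.

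**Proof.** Let $a=\alpha/3$ and $b=1+|a-1|$. Theorem 3 below gives

$$F(x_n)-F^*\le M_0\left(\frac{eb(1+2\sqrt\kappa)}{n\sqrt\kappa}\right)^{2a}.$$

We have $\varepsilon^2=25LM_0e^{-2-2a}$ and $2e^{5/2}<25$. By (4), it therefore suffices to show that $F(x_n)-F^*\le M_0e^{1/2-2a}$.

If $a\ge1$, then $b=a$, and the bound is at most $M_0e^{-2a}$ as soon as $n\ge e^2(1+2\sqrt\kappa)a/\sqrt\kappa$. This range includes (7), since $1+2\sqrt\kappa\le3$.

If $a<1$, then $b=2-a$, and under (7) the bound is at most $M_0e^{-2a}\left(\frac{3b}{8a}\right)^{2a}$. Since $\log t\le t-1$,

$$2a\log\frac{3b}{8a}\le a\log9+2a\Big(\frac b{8a}-1\Big)=\frac12-\Big(\frac94-\log9\Big)a\le\frac12.\qquad\blacksquare$$

A second tuning is given in [7, Theorem 4] for differentiable functions ($h=0$) with a unique minimizer that satisfy the flatness condition

$$\forall x\in\mathbb R^N,\ \forall x^*\in X^*,\qquad F(x)-F^*\le\tfrac12\langle\nabla F(x),x-x^*\rangle. \tag{8}$$

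Its proof there requires $\alpha>2$. We recover this result as well. For $\alpha\ge3$, neither differentiability nor flatness is needed.

**Theorem 2.** *Under the assumptions of Subsection 2.1, let $\kappa\le1/4$ and $\varepsilon>0$, and run FISTA with $\alpha=2\log\left(\frac{3\sqrt{LM_0}}{\sqrt2\,e\,\varepsilon}\right)$. Suppose either that $\alpha\ge3$, or that $\alpha\ge2$, $h=0$ and (8) holds. Then $x_n$ is an $\varepsilon$-solution for every $n\ge\frac{11e^2\alpha}{4\sqrt\kappa}$.*

**Proof.** Here $\varepsilon^2=\frac92LM_0e^{-2-\alpha}$, and $\frac9{4e^2}>0.3$. By (4), it suffices to show that $F(x_n)-F^*\le0.3\,M_0e^{-\alpha}$. In the first case, Theorem 3 gives

$$F(x_n)-F^*\le M_0(4e)^{-2\alpha/3}=(e/16)^{\alpha/3}M_0e^{-\alpha}\le\tfrac e{16}M_0e^{-\alpha}.$$

In the second case, Theorem 4 below gives $F(x_n)-F^*\le2(4/11)^\alpha M_0e^{-\alpha}\le\frac{32}{121}M_0e^{-\alpha}$. Both constants are less than $0.3$. ∎

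### 2.4 Comparisons

#### 2.4.1 Comparison with the earlier bounds

For $\alpha\ge3$ and $\kappa\le1$, Theorem 3 reads

$$F(x_n)-F^*\le M_0\left(\frac{e\alpha(1+2\sqrt\kappa)}{3n\sqrt\kappa}\right)^{2\alpha/3}.$$

The quantity in parentheses is at most $\frac1{3\sqrt2}$ times the one in (5) with $C_3=2$, and at most $\frac38$ times the one in (6). Since the exponent is at least $2$, both (5) and (6) follow. For $\alpha\ge3$, the number of iterations in [7, Theorem 3] is divided by $8/(1+2\sqrt\kappa)$.

#### 2.4.2 Comparison with restarted FISTA

As $\varepsilon\to0$, the bound quoted in [7] for the restart scheme of [4] is equivalent to $14.4\,\kappa^{-1/2}\log(1/\varepsilon)$. The corresponding constant for FISTA in [7] is $8e^2\approx59.1$. The constant $e^2(1+2\sqrt\kappa)$ is below $14.4$ for $\kappa\le1/5$, and tends to $e^2\approx7.4$ as $\kappa\to0$. This compares upper bounds only, and the tuning of FISTA uses $\varepsilon$ and $M_0$.

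## 3 The continuous setting

This section is not used in the other proofs. It shows the inequality that Section 4 reproduces, on the equation associated with FISTA in [11]:

$$\ddot x(t)+\frac\alpha t\dot x(t)+\nabla F(x(t))=0,\qquad t\ge t_0>0. \tag{9}$$

For strongly convex $F$, another short proof of the asymptotic rate $t^{-2\alpha/3}$ is given in [12].

**Proposition 1.** *Let $F$ be convex and $C^1$, satisfy (1), and have a unique minimizer $x^*$. Let $x$ be a $C^2$ solution of (9) with $\alpha=3a>0$. Set*

$$p=x-x^*,\qquad u=\dot x+\frac{2a}tp,\qquad \mathcal E=F(x)-F^*+\frac12\|u\|^2.$$

*Then, for $t\ge\tau\ge t_0$,*

$$\mathcal E(t)\le\mathcal E(\tau)\exp\left(\frac{2a|a-1|}{\tau\sqrt\mu}\right)\left(\frac\tau t\right)^{2a}.$$

**Proof.** By (9), $\dot u=-\nabla F(x)-\frac atu+\frac{2a(a-1)}{t^2}p$. Hence

$$\mathcal E'=-\frac{2a}t\Big(\langle\nabla F(x),p\rangle+\frac12\|u\|^2\Big)+\frac{2a(a-1)}{t^2}\langle u,p\rangle.$$

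By convexity, the term in parentheses is at least $\mathcal E$. By (1), $\sqrt\mu\,|\langle u,p\rangle|\le\frac\mu2\|p\|^2+\frac12\|u\|^2\le\mathcal E$. Therefore

$$\mathcal E'\le\left(-\frac{2a}t+\frac{2a|a-1|}{t^2\sqrt\mu}\right)\mathcal E, \tag{10}$$

and Grönwall's lemma gives the result. ∎

## 4 Finite time analysis of FISTA

Let $x_n^*$ be the projection of $x_n$ on the closed convex set $X^*$, and write

$$w_n=\frac2L\big(F(x_n)-F^*\big),\qquad p_n=x_n-x_n^*,\qquad v_n=x_n-x_{n-1}.$$

The growth condition (1) gives $w_n\ge\kappa\|p_n\|^2$.

### 4.1 Bounds for convex composite functions

**Theorem 3.** *Under the assumptions of Subsection 2.1, let $\alpha>0$, $a=\alpha/3$ and $b=1+|a-1|$. The iterates (2) satisfy*

$$\forall n\ge1,\qquad F(x_n)-F^*\le M_0\left(\frac{eb(1+2\sqrt\kappa)}{n\sqrt\kappa}\right)^{2\alpha/3}.$$

Flatness improves the exponent, as in [1] and [7, Theorem 7].

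**Theorem 4.** *Under the assumptions of Subsection 2.1, suppose that $h=0$, that (8) holds and that $\alpha\ge2$. The iterates (2) satisfy*

$$\forall n\ge1,\qquad F(x_n)-F^*\le2M_0\left(\frac{e\alpha(1+6\sqrt\kappa)}{4n\sqrt\kappa}\right)^{\alpha}.$$

### 4.2 Proof of Theorem 3

Define

$$\theta_n=\frac{2a}{n+2a}\in(0,1],\qquad u_n=\theta_np_n+(1-\theta_n)v_n,\qquad E_n=w_n+\|u_n\|^2.$$

Up to normalization, this is the energy of [7], centered at $x_n^*$ and with $n$ replaced by $n+2a$ in its weights.

**Lemma 1.** *Let $u,p\in\mathbb R^N$ and $w\ge\kappa\|p\|^2$. For every real $s$,*

$$w+\|u+sp\|^2\le e^{|s|/\sqrt\kappa}\big(w+\|u\|^2\big).$$

**Proof.** Call the left-hand side $\varphi(s)$. Then

$$\sqrt\kappa\,|\varphi'(s)|=2\sqrt\kappa\,|\langle p,u+sp\rangle|\le\kappa\|p\|^2+\|u+sp\|^2\le\varphi(s),$$

and Grönwall's lemma applies. ∎

The next lemma is the discrete form of (10).

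**Lemma 2.** *Let $c=2a+b$. For every $n\ge0$,*

$$E_{n+1}\le\exp\left(-\frac{2a}{n+c}+\frac{|a-1|}{\sqrt\kappa}(\theta_n-\theta_{n+1})\right)E_n. \tag{11}$$

**Proof.** Put $\theta=\theta_{n+1}$ and $z_n=(1-\theta)x_n+\theta x_n^*$. For every $\xi\in\mathbb R^N$,

$$\|x_{n+1}-(1-\theta)x_n-\theta\xi\|^2=\theta\|x_{n+1}-\xi\|^2-\theta(1-\theta)\|x_n-\xi\|^2+(1-\theta)\|v_{n+1}\|^2.$$

Passing from $\xi=x_n^*$ to $\xi=x_{n+1}^*$ does not increase $\|x_{n+1}-\xi\|$ and does not decrease $\|x_n-\xi\|$. Hence

$$\|u_{n+1}\|\le\|x_{n+1}-z_n\|. \tag{12}$$

By convexity, $\frac2L(F(z_n)-F^*)\le(1-\theta)w_n$. So (3) with $y=y_n$ and $z=z_n$, together with (12), gives

$$E_{n+1}\le(1-\theta_{n+1})w_n+\|y_n-z_n\|^2. \tag{13}$$

Let $q_n=\frac{n+2a}{n+3a}$. We have

$$y_n-z_n=\frac n{n+3a}v_n+\frac{2a}{n+1+2a}p_n,\qquad q_nu_n=\frac n{n+3a}v_n+\frac{2a}{n+3a}p_n.$$

The difference of these two vectors is $\frac{2a(a-1)}{(n+1+2a)(n+3a)}p_n$. Since $\theta_n-\theta_{n+1}=\frac{2a}{(n+2a)(n+1+2a)}$, this means that

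$$y_n-z_n=q_n(u_n+s_np_n),\qquad s_n=(a-1)(\theta_n-\theta_{n+1}). \tag{14}$$

As $b\ge\max(1,a)$, we have $c\ge1+2a$ and $c\ge3a$. Thus both $1-\theta_{n+1}=1-\frac{2a}{n+1+2a}$ and $q_n^2=\left(1-\frac a{n+3a}\right)^2$ are at most $e^{-2a/(n+c)}$. By (13) and (14),

$$E_{n+1}\le e^{-2a/(n+c)}\big(w_n+\|u_n+s_np_n\|^2\big),$$

and Lemma 1 gives (11). ∎

**Proof of Theorem 3.** Inequality (3) with $y=y_n$ and $z=x_n$ gives $w_{n+1}+\|v_{n+1}\|^2\le w_n+\|v_n\|^2$. Since $v_0=0$,

$$\forall n\ge0,\qquad w_n+\|v_n\|^2\le w_0. \tag{15}$$

Fix an integer $m\ge0$. Lemma 1 with $u=(1-\theta_m)v_m$ and $s=\theta_m$ then yields $E_m\le e^{\theta_m/\sqrt\kappa}w_0$.

For $n\ge m$, apply (11) at the indices $k=m,\dots,n-1$. The differences $\theta_k-\theta_{k+1}$ sum to at most $\theta_m$, and $\sum_{k=m}^{n-1}\frac1{k+c}\ge\log\frac{n+c}{m+c}$. Since $w_n\le E_n$ and $1+|a-1|=b$, we get

$$w_n\le w_0\,e^{b\theta_m/\sqrt\kappa}\left(\frac{m+c}{n+c}\right)^{2a}. \tag{16}$$

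By (15), this also holds for $n<m$.

Let $m$ be the smallest nonnegative integer such that $m+2a\ge b/\sqrt\kappa$. Then $b\theta_m/\sqrt\kappa\le2a$. Moreover, since $b\ge\max(1,a)$ and $\kappa\le1$,

$$m+c\le\max\Big(2a,\ \frac b{\sqrt\kappa}+1\Big)+b\le\frac{b(1+2\sqrt\kappa)}{\sqrt\kappa}.$$

Inserting these two bounds in (16) proves the theorem. ∎

### 4.3 Proof of Theorem 4

The same argument applies with different weights. Set $a=b=\alpha/2\ge1$, $c=2a+1$, and

$$\theta_n=\frac a{n+a},\qquad u_n=\theta_np_n+(1-\theta_n)v_n,\qquad E_n=(1+\theta_n)w_n+\|u_n\|^2.$$

Define $z_n$ as before, so that (12) still holds.

The function $\ell(z)=\|y_n-z\|^2-\|x_{n+1}-z\|^2$ is affine, and $\ell(x_n)\ge w_{n+1}-w_n$ by (3). Let $r=\frac1L\nabla F(y_n)=y_n-x_{n+1}$. Using (8), and then (3) with $y=z=y_n$, we obtain as in [1]

$$\ell(x_n^*)=2\langle r,y_n-x_n^*\rangle-\|r\|^2\ge\frac4L\big(F(y_n)-F^*\big)-\|r\|^2\ge2w_{n+1}.$$

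Hence $\ell(z_n)\ge(1+\theta_{n+1})w_{n+1}-(1-\theta_{n+1})w_n$. With (12), this proves (13) for the new energy.

Identity (14) now holds with $q_n=\frac{n+a}{n+2a}$, because

$$\frac a{n+1+a}-\frac a{n+2a}=q_n(a-1)(\theta_n-\theta_{n+1}).$$

Furthermore,

$$q_n^2\le e^{-2a/(n+c)},\qquad 1-\theta_{n+1}=\Big(1-\frac{2a}{n+c}\Big)(1+\theta_{n+1})\le e^{-2a/(n+c)}(1+\theta_n).$$

So Lemma 1 with $w=(1+\theta_n)w_n$ gives (11). Since $E_m\le2(w_m+\|u_m\|^2)\le2e^{\theta_m/\sqrt\kappa}w_0$, inequality (16) holds with an extra factor $2$.

Let $m$ be the smallest nonnegative integer such that $m+a\ge\frac a{2\sqrt\kappa}$. Then $b\theta_m/\sqrt\kappa\le2a$ and

$$m+c\le\frac a{2\sqrt\kappa}+3a=\frac{\alpha(1+6\sqrt\kappa)}{4\sqrt\kappa},$$

which proves the theorem. ∎
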